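# Submodular Knapsack Problems with Imprecise Oracles and No Exact Comparisons

Claude

*Autonomous unpublished manuscript*

We study the maximization of a normalized, monotone increasing, submodular function under a knapsack constraint when marginal gains can only be estimated within a factor $\alpha\ge1$. Such estimates suffice to make approximate greedy choices. However, greedy algorithms for this problem finish by comparing candidate solutions exactly, which the estimates do not allow.

We show that randomization can replace this comparison. For all fixed $\alpha\ge 1$ and $\varepsilon>0$, a randomized polynomial-time algorithm that sees only the estimates achieves the factor $1-e^{-1/\alpha}-\varepsilon$, which is optimal up to $\varepsilon$. Deterministic algorithms cannot match this for any $\alpha\ge2.1$. Their optimal factor is $(\sqrt{1-1/e}+o(1))/\alpha$ as $\alpha\to\infty$.

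Keywords: *Submodular maximization, knapsack, approximate oracle, randomized algorithm*

## 1. Introduction.

Many selection problems, such as sensor placement and document summarization, combine diminishing returns with a budget. Often the benefit of one more item can be estimated but not computed.

**Definition 1.** *An* SMKC*-instance consists of a set $I$ of $n$ items with weights $w_i>0$, a normalized, monotone increasing, submodular function $f\colon2^I\to\mathbb R_{\ge0}$, and a capacity, which we scale to $1$. A set $X$ is **feasible** if $w(X)\le1$, and $\mathrm{Opt}$ is the largest value of a feasible set. We write $f(X|R):=f(X\cup R)-f(R)$.*

Münch and Raach analyze the greedy algorithm of Wolsey (1982) with an $\alpha$-approximate incremental oracle. This oracle selects an item whose ratio $f(i|R)/w_i$ is within a factor $\alpha$ of the best. They obtain the factor $1-e^{-\gamma/\alpha}$, where $e^{\gamma/\alpha}=1+(1-\gamma)/\alpha$. The most direct way to build such an oracle is to maximize over estimated marginal gains.

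**Definition 2.** *An $\alpha$**-approximate marginal oracle** returns, for $R\subseteq I$ and $i\in I$, a number $\tilde f(i|R)$ with*
$$\tfrac1\alpha f(i|R)\le\tilde f(i|R)\le f(i|R).$$
*These numbers are fixed but otherwise arbitrary. They need not be the marginal gains of any function.*

With this oracle, one can execute every line of the algorithm of Münch and Raach except the last, which compares two values of $f$ exactly. Partial enumeration depends on such comparisons even more heavily. For unit weights the issue does not arise, since there is only one candidate. We ask: *which approximation factor is possible under a knapsack constraint if the estimates are all we ever see?*

**Definition 3.** *An **algorithm** knows $I$, $w$ and $\alpha$, accesses $f$ only through an $\alpha$-approximate marginal oracle, and always returns a feasible set $S$. Its **approximation factor** is the infimum of $\mathbb E[f(S)]/\mathrm{Opt}$ over all instances with $\mathrm{Opt}>0$ and all such oracles.*

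Operations on real numbers have unit cost. Throughout, we write
$$a:=1/\alpha,\qquad \rho:=1-e^{-a},\qquad c:=1-1/e,\qquad r:=\sqrt c=0.795\ldots$$

### 1.1. Results.

Running partial enumeration and ranking the candidates by their estimates gives the factor $c/\alpha-\varepsilon$ (Lemma 2). Our main result is a randomized polynomial-time algorithm with factor $\rho-\varepsilon$ for every $\alpha$ (Theorem 1). No larger factor than $\rho$ is possible with polynomially many queries, even for unit weights (Theorem 3). Thus general weights cause no loss for randomized algorithms.

They do cause a loss for deterministic algorithms. For unit weights, the deterministic greedy algorithm achieves $\rho$. For general weights, the optimal deterministic factor lies between
$$\frac{r}{\alpha+r}\qquad\text{and}\qquad\frac r\alpha$$
(Theorems 2 and 3), and $r/\alpha<\rho$ for all $\alpha\ge2.1$.

For example, let $\alpha=5$. The factor of Münch and Raach is about $0.093$, and enumeration gives $0.126$. Deterministic algorithms are limited to about $0.159$, while the randomized optimum is $0.181$. Note that the two models differ: Münch and Raach need an exact comparison, whereas we need estimates for individual items.

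### 1.2. Related work.

With exact values, Sviridenko (2004) achieved the factor $1-1/e$ by partial enumeration. This is optimal for polynomially many queries (Nemhauser and Wolsey 1978; Vondrák 2013). Jiang et al. (2026) attain it with $O(n^2)$ queries, and Baliga et al. (2026) determined the exact factor of greedy combined with the best singleton. All these algorithms select their output by exact comparison.

Goundan and Schulz (2007) proved the factor $\rho$ for approximate greedy choices under a cardinality constraint. Cellinese et al. (2018) obtained $\rho/2$ for a generalized budget constraint, again with an exact final comparison. Errors in function values, rather than in marginal gains, behave very differently (Horel and Singer 2016).

We use several known ideas. Section 2 adapts standard partial enumeration. Inserting large items at a random time in Section 3 is inspired by the continuous greedy algorithm (Calinescu et al. 2011). Passing from average to worst-case guarantees by multiplicative weights is standard in robust optimization (see, e.g., Chen et al. 2017). Section 4 augments greedy prefixes, as do Yaroslavtsev et al. (2020). Its guarantee compares $f(S)$ with $f(S\cup O)$, in the manner of Gupta et al. (2010), who allow $S$ to depend on $O$. Section 5 builds on the usual hidden-set argument.

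## 2. Partial enumeration with estimated marginal gains.

We treat solutions as sequences and write $XY$ for concatenation. Sets without an insertion order are listed in a fixed order of $I$. Sequences may contain repeated items and *dummy items*. These add weight, have marginal gain and estimate zero, and are deleted from the output.

**Definition 4.** *The **estimated gain** of $X=(x_1,\dots,x_m)$ to $R$ is*
$$\ell(X|R):=\sum_{j=1}^m\tilde f(x_j\,|\,R\cup\{x_1,\dots,x_{j-1}\}).$$
*We set $\ell(X):=\ell(X|\emptyset)$ and call $\operatorname{exc}(X):=f(X)-\ell(X)$ the **excess** of $X$.*

Clearly $a f(X|R)\le\ell(X|R)\le f(X|R)$. The excess is nonnegative and never decreases when items are appended.

The *greedy sequence for $R$ with threshold $\omega$* starts from $G_0=\emptyset$. In step $j=0,1,\dots$, let $d_j$ be the maximum of $\tilde f(i|R\cup G_j)/w_i$ over all items with $w_i\le\omega$, or zero if there are none. We obtain $G_{j+1}$ by appending a maximizer if $d_j>0$, and a dummy of weight $\omega$ otherwise. By submodularity, every set $X$ of items of weight at most $\omega$ satisfies
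$$f(X|R\cup G_j)\le\alpha\, w(X)\,d_j.\tag{1}$$

**Lemma 1.** *Let $W>0$. If $U\le\ell(G_j|R)+Wd_j$ for all $j<m$, then $\ell(G_m|R)\ge(1-e^{-w(G_m)/W})\,U$.*

*Proof.* We may assume $U\ge0$. A step that appends weight $w$ multiplies $(U-\ell(G_j|R))^+$ by at most $(1-w/W)^+\le e^{-w/W}$. □

> **Algorithm 1:** $\mathrm{Enum}(R,C,q)$, for a set $R$, a capacity $C\ge 0$ and an integer $q\ge3$.
>
> 1. For every $Y\subseteq I$ with $|Y|\le q^2$ and $b:=C-w(Y)\ge0$:
>    - Let $G(Y)$ be the greedy sequence for $R\cup Y$ with threshold $b/q$, stopped once its weight exceeds $(1-1/q)b$.
>    - Let $U(Y)$ be the minimum of $\ell(G_j|R\cup Y)+b\,d_j$ over the steps performed.
>    - If $b=0$, instead set $G(Y):=\emptyset$ and $U(Y):=0$.
> 2. Return a sequence $YG(Y)$ that maximizes $\ell(\cdot|R)$.

The output has weight at most $C$, and the running time is polynomial for fixed $q$.

**Lemma 2.** *Let $w(O)\le C$.*

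1. *Some enumerated $Y$ satisfies $\ell(Y|R)+U(Y)\ge(1-1/q)\,a f(O|R)$.*
2. *Every enumerated $Y$ satisfies $\ell(YG(Y)|R)\ge(1-1/q)\,c\,(\ell(Y|R)+U(Y))$.*

*Hence the output has estimated gain at least $(1-1/q)^2\,c\,a f(O|R)$.*

*Proof.* The second statement follows from Lemma 1 and $1-e^{-x}\ge cx$ on $[0,1]$.

For the first, take $Y=O$ if $|O|\le q^2$. Otherwise, sort $O$ by nonincreasing weight and split its first $q^2$ items into $q$ consecutive groups of size $q$. By submodularity, some group $A$ satisfies $f(O\setminus A|R)\ge(1-1/q)f(O|R)$.

Let $Y$ and $X$ consist of the items before and after $A$, respectively. Then $w(X)\le b$, and each item of $X$ weighs at most $w(A)/q\le b/q$. By (1), for every $j$,
$$f(X|R\cup Y)\le f(G_j|R\cup Y)+\alpha b\,d_j\le\alpha\big(\ell(G_j|R\cup Y)+b\,d_j\big).$$
Thus $f(O\setminus A|R)\le\alpha(\ell(Y|R)+U(Y))$. □

## 3. An optimal randomized algorithm for SMKC.

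If the estimates decline quickly along a greedy sequence, there are two explanations. Either little value is available, or the packed items were underestimated and already cover much of the optimum. We cannot tell which, and so we cannot rank the candidates produced by different guesses about the optimum. Instead, we construct one lottery that is good for every guess that could be correct.

Fix $\varepsilon\in(0,1/3)$ and set $\delta:=\varepsilon/(52\alpha)$. An item is *small* if its weight is at most $\delta$, and *large* otherwise. For every feasible set $Y$ of large items, form the sequence $Y\,\mathrm{Enum}(Y,1-w(Y),40)$. Let $S^*$ be one of these sequences with maximum estimate, and let $L:=\ell(S^*)$.

Let $O$ be an optimal solution and $Y$ its set of large items. Since $(39/40)^2c>3/5$, Lemma 2 gives
$$\alpha L\ge\alpha\,\ell(Y)+\tfrac35f(O|Y).\tag{2}$$
In particular, $L\le\mathrm{Opt}\le\frac53\alpha L$, and we may assume $L>0$.

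**Definition 5.** *A **scenario** $\sigma$ consists of a feasible set $Y_\sigma$ of large items and a number $V_\sigma\in\{L(1+\varepsilon)^i:i=0,1,\dots\}$ such that*
$$v_\sigma+\tfrac35u_\sigma\le\alpha L,\qquad\text{where } v_\sigma:=\alpha\,\ell(Y_\sigma),\quad u_\sigma:=(V_\sigma-v_\sigma)^+.\tag{3}$$
*Let $b_\sigma:=1-w(Y_\sigma)$. The scenario is **valid** if some set $X_\sigma$ of small items satisfies $w(X_\sigma)\le b_\sigma$ and $f(Y_\sigma\cup X_\sigma)\ge V_\sigma$.*

By (3), $V_\sigma\le\frac53\alpha L$, so the set $\Sigma$ of scenarios can be listed in polynomial time. By (2), rounding $\mathrm{Opt}$ down to the grid yields a valid scenario with $V_\sigma\ge\mathrm{Opt}/(1+\varepsilon)$. The algorithm does not know which scenarios are valid.

**Definition 6.** *A **certified lottery** is an explicit distribution of a feasible set $S$, together with numbers $\Gamma_\sigma\in[0,3\alpha V_\sigma]$ for $\sigma\in\Sigma$, such that $\mathbb E[f(S)]\ge\Gamma_\sigma$ whenever $\sigma$ is valid.*

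Our certificates will satisfy $0\le\Gamma_\sigma\le\mathrm{Opt}+V_\sigma$. This implies the required range, because $\mathrm{Opt}\le\frac53\alpha V_\sigma$.

Different scenarios leave different amounts of room for small items. The following inequality bounds the resulting loss.

**Lemma 3.** *Let $\Theta\ge0$ be a bounded random variable with mean $\mu$, and let $N(t):=\Pr[\Theta>t]$. Then*
$$\int_0^\infty aN(t)\,\mathbb E\big[(e^{at}-e^{a\Theta})^+\big]\,dt\le\mathbb E[e^{a\Theta}]-e^{a\mu}.$$

*Proof.* Let $H(s):=\int_s^\infty N(t)\,dt=\mathbb E[(\Theta-s)^+]\ge(\mu-s)^+$. Since $\mathbb E[(e^{at}-e^{a\Theta})^+]=\int_0^tae^{as}(1-N(s))\,ds$, the left-hand side equals $a^2\int_0^\infty e^{as}(1-N)H\,ds$. Integration by parts gives
$$a^2\int_0^\infty e^{as}H\,ds=\mathbb E[e^{a\Theta}]-1-a\mu,\qquad\int_0^\infty e^{as}NH\,ds=\frac{\mu^2}2+\frac a2\int_0^\infty e^{as}H^2\,ds.$$
Hence the left-hand side is at most
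$$\mathbb E[e^{a\Theta}]-\Big(1+a\mu+\frac{a^2\mu^2}2+\frac{a^3}2\int_0^\mu e^{as}(\mu-s)^2\,ds\Big).$$
By Taylor's formula, the expression in parentheses equals $e^{a\mu}$. □

We now show that the factor $\rho$ can be certified on average over any given distribution of scenarios.

**Lemma 4.** *Given a probability distribution $\pi$ on $\Sigma$, one can compute in polynomial time a certified lottery with*
$$\sum_\sigma\pi_\sigma\Gamma_\sigma\ge\frac{\rho}{1+\varepsilon}\sum_\sigma\pi_\sigma V_\sigma.$$

*Proof.* Rescale all values and estimates so that the right-hand side equals $1$. If $L\ge1$, return $S^*$ with $\Gamma_\sigma:=L$. From now on, let $L<1$.

**Selecting the scenarios of high value.** Put $s_\sigma:=V_\sigma-\alpha$. From (3) and $V_\sigma\le v_\sigma+u_\sigma$, we obtain
$$u_\sigma\ge\tfrac52s_\sigma,\qquad v_\sigma\le\alpha-\tfrac32s_\sigma.\tag{4}$$
Since $1/\rho=\frac12+\frac12\coth\frac a2\ge\alpha+\frac12$, the mean $\bar s:=\sum\pi_\sigma s_\sigma$ is at least $\frac12+\varepsilon/\rho$.

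Collect the probability mass of $\pi$ in order of nonincreasing $s_\sigma$, taking the last scenario only in part if necessary, until the collected mass contributes exactly $\frac25$ to $\bar s$. Let $p$ be the collected mass and $\nu$ its normalization, so that $p\nu\le\pi$. Let $t>0$ be the value $s_\sigma$ of the last scenario collected. Then
$$\mathbb E_\nu[s_\sigma]=\frac2{5p}\ge\bar s,\qquad(1-p)\,t\ge\bar s-\frac25.$$
In particular, $p\le\frac45$.

Set $\bar V:=\mathbb E_\nu[V_\sigma]$ and $h:=\alpha-\frac32t$. By (4), $0\le v_\sigma\le h$ on the support of $\nu$. Moreover,
$$\bar V-h=\frac2{5p}+\frac32t\ge\frac{0.4}{p}+\frac{0.15}{1-p}+\frac{3\varepsilon}{2\rho}\ge1+\frac{3\varepsilon}{2\rho},$$
where the last step uses Cauchy–Schwarz and $(\sqrt{0.4}+\sqrt{0.15})^2>1$. As $1+h\le1+\alpha\le3/(2\rho)$ and $\bar V\ge\alpha+\bar s$, we conclude that
$$\bar V\ge(1+\varepsilon)\max\{1+h,\ 1/\rho\}.\tag{5}$$
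Finally, let $\bar b:=\mathbb E_\nu[b_\sigma]$ and $\kappa:=1-e^{-a(1-\delta)/\bar b}$, with $\kappa:=1$ if $\bar b=0$.

**Case 1: $\kappa\ge p$.** Here small items alone suffice. Return the greedy sequence $G$ for $\emptyset$ with threshold $\delta$, stopped once its weight exceeds $1-\delta$. Define
$$\xi_\sigma:=\max_j\big(u_\sigma-\ell(G_j)-\alpha b_\sigma d_j\big)^+,\qquad\Gamma_\sigma:=\ell(G)+\xi_\sigma\le \mathrm{Opt}+V_\sigma.$$
If $\sigma$ is valid, then (1) gives
$$u_\sigma\le f(X_\sigma)\le\ell(G_j)+\operatorname{exc}(G)+\alpha b_\sigma d_j.$$
Hence $\xi_\sigma\le\operatorname{exc}(G)$ and $\Gamma_\sigma\le f(G)$.

By the definition of $\xi_\sigma$, the number $U:=\mathbb E_\nu[u_\sigma-\xi_\sigma]$ satisfies $U\le\ell(G_j)+\alpha\bar b\,d_j$ for all $j$. If $U>0$, then $j=0$ shows that $\bar b>0$, and Lemma 1 gives $\ell(G)\ge\kappa U$. So $\ell(G)\ge pU$ holds in any case. By (4),
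$$\sum_\sigma\pi_\sigma\Gamma_\sigma\ge\ell(G)+p\,\mathbb E_\nu[\xi_\sigma]\ge p\,\mathbb E_\nu[u_\sigma]\ge1.$$

**Case 2: $\kappa<p$.** Now $a(1-\delta)/\bar b<\ln5$. Thus $\bar b\ge a/2$ and $\eta:=\delta/\bar b\le\varepsilon/26$.

*Construction.* We build one sequence of small items, with prefixes $P_0=\emptyset,P_1,\dots$, that all scenarios share. A scenario $\tau$ is *active* in step $j$ if $w(P_j)\le b_\tau-2\delta$. Let $N_j$ be the $\nu$-probability of being active in step $j$, and put
$$\theta_j:=w(P_j)/\bar b,\qquad\Delta_j:=\theta_{j+1}-\theta_j\le\eta.$$
Alongside, we define random sequences $R_0=\emptyset,R_1,\dots$. They depend on a scenario $\tau\sim\nu$ and an independent uniform $\zeta\in[0,1)$. Write $\mathbb E_j$ for expectation conditioned on $\tau$ being active in step $j$.

> **Algorithm 2:** For $j=0,1,\dots$, while $N_j>0$:
>
> 1. Let $d_j$ be the maximum of $\mathbb E_j[\tilde f(i|R_j)]/w_i$ over all small items, or zero if there are none. Let $i_j$ be a maximizer if $d_j>0$, and a dummy of weight $\delta$ otherwise. Set $P_{j+1}:=P_j\,i_j$.
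> 2. Start from $R_j$, and append $i_j$ if $\tau$ is active.
> 3. Whether or not $\tau$ is active, append $Y_\tau$ if $\sum_{i<j}N_i\Delta_i\le\zeta<\sum_{i\le j}N_i\Delta_i$. Call the result $R_{j+1}$.

The items $i_j$ depend only on the distribution of $R_j$. This distribution has at most $|\Sigma|(j+1)$ outcomes, and we maintain it explicitly. If $d_j>0$, then $i_j\notin P_j$, so the loop ends after $m\le n+1/\delta$ steps. Let $R:=R_m$.

Let $\Theta:=\theta_j$ for the first $j$ at which $\tau$ is inactive. The small and dummy items of $R$ weigh $\bar b\,\Theta$. This weight lies in $(b_\tau-2\delta,\,b_\tau-\delta]$ if $b_\tau\ge2\delta$, and it is zero otherwise. Hence $R$ is feasible, and
$$\mu:=\mathbb E[\Theta]=\sum_jN_j\Delta_j\in[1-2\eta,1],\qquad1-e^{-a\Theta}\le\kappa<p\le\tfrac45.\tag{6}$$
Since $\mu\le1$, the set $Y_\tau$ is appended in step $j$ with probability exactly $N_j\Delta_j$, independently of $\tau$.

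Our lottery returns $R$, with the probability of each outcome multiplied by $e^{a\Theta}/Z$, where $Z:=\mathbb E[e^{a\Theta}]$. To define its certificates, let
$$y_j:=ae^{a\theta_j}N_j\Delta_j,\qquad\ell_j:=\mathbb E_j[\ell(R_j)],\qquad M_\sigma(j):=\min_{i\le j}\alpha\,\ell(Y_\sigma|P_i).$$
Note that $M_\sigma$ is nonincreasing and that $f(Y_\sigma|P_j)\le M_\sigma(j)\le v_\sigma$. Set
$$\Lambda:=\mathbb E[e^{a\Theta}\ell(R)],\qquad\xi_\sigma:=\sum_jy_j\big(V_\sigma-\ell_j-M_\sigma(j)-\alpha b_\sigma d_j\big),\qquad\Gamma_\sigma:=\frac{\Lambda+\xi_\sigma^+/p}{Z}.$$
By (6), $\sum_jy_j\le Z-1\le pZ$, and therefore $\Gamma_\sigma\le\mathrm{Opt}+V_\sigma$.

*The certificates are correct.* Let $\sigma$ be valid. If $\tau$ is active in step $j$, then $P_j\subseteq R_j$, so
$$V_\sigma\le f(R_j)+f(Y_\sigma|P_j)+\sum_{i\in X_\sigma}f(i|R_j).$$
Applying $\mathbb E_j$ gives $V_\sigma\le\ell_j+\mathbb E_j[\operatorname{exc}(R_j)]+M_\sigma(j)+\alpha b_\sigma d_j$. We multiply by $y_j$ and sum over $j$. Using $\operatorname{exc}(R_j)\le\operatorname{exc}(R)$ and (6), we obtain
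$$\xi_\sigma\le\mathbb E\Big[\operatorname{exc}(R)\sum_{j:\,\theta_j<\Theta}ae^{a\theta_j}\Delta_j\Big]\le\mathbb E\big[(e^{a\Theta}-1)\operatorname{exc}(R)\big]\le p\,\mathbb E\big[e^{a\Theta}\operatorname{exc}(R)\big].$$
Thus $\Gamma_\sigma\le\mathbb E[e^{a\Theta}f(R)]/Z$, which is the expected value of the lottery.

*The certificates are large on average.* Since $p\nu\le\pi$, it suffices to show that $\Lambda+\mathbb E_\nu[\xi_\sigma]\ge Z$. Let $E_j:=\min\{e^{a\theta_j},e^{a\Theta}\}$. Summation by parts yields
$$e^{a\Theta}\ell(R)\ge\sum_jE_j\big(\ell(R_{j+1})-\ell(R_j)\big)+\sum_j(E_{j+1}-E_j)\,\ell(R_j).$$
Step $j$ makes three contributions to the expectation of the right-hand side.

- The item $i_j$ contributes $e^{a\theta_j}N_j\,d_j\,\bar b\Delta_j=y_j\,\alpha\bar b\,d_j$.
- The second sum contributes at least $y_j\ell_j$.
- If $Y_\tau$ is appended in step $j$, it is preceded by exactly $P_i$ for some $i\le j+1$. It therefore contributes at least $aN_j\Delta_j\,\mathbb E[E_jM_\tau(j+1)]$.

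Adding $\mathbb E_\nu[\xi_\sigma]$ cancels the first two contributions. With $E_j=e^{a\theta_j}-(e^{a\theta_j}-e^{a\Theta})^+$ and $M_\tau\le h$, we get
$$\Lambda+\mathbb E_\nu[\xi_\sigma]\ge\bar V\sum_jy_j-\sum_jy_j\,\mathbb E[M_\tau(j)-M_\tau(j+1)]-h\sum_jaN_j\Delta_j\,\mathbb E\big[(e^{a\theta_j}-e^{a\Theta})^+\big].\tag{7}$$

Let $K:=Z-1$ and $K_0:=e^{a\mu}-1$. By Jensen's inequality, $K\ge K_0\ge a/2$. The function $N(\theta)=\Pr[\Theta>\theta]$ equals $N_j$ on $[\theta_j,\theta_{j+1})$. We bound the three sums in (7) in turn.

- Since $K=\int_0^\infty ae^{a\theta}N(\theta)\,d\theta$, the first sum is at least $e^{-a\eta}K\ge(1-\eta)K$.
- By (6), $y_j\le5a\eta\le10\eta K$. The differences of $M_\tau$ are nonnegative and total at most $h\le\bar V$. So the second sum is at most $10\eta K\bar V$.
- The third sum is at most the integral in Lemma 3, and hence at most $K-K_0$.

Put $V':=(1-11\eta)\bar V$. Since $(1+\varepsilon)(1-13\eta)\ge1$, Inequality (5) gives $V'\ge1+h$ and
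$$V'(1-e^{-a\mu})\ge V'\mu\rho\ge1,$$
that is, $V'K_0\ge K_0+1$. Therefore,
$$\Lambda+\mathbb E_\nu[\xi_\sigma]\ge(V'-h)(K-K_0)+V'K_0\ge K+1=Z.\qquad\square$$

It remains to pass from the average scenario to every scenario.

**Theorem 1.** *For all fixed $\alpha\ge1$ and $\varepsilon\in(0,1/3)$, there is a randomized polynomial-time algorithm with approximation factor at least $(1-3\varepsilon)(1-e^{-1/\alpha})$.*

*Proof.* We use the multiplicative weights method (Arora et al. 2012, Theorem 2.1). For a parameter $\beta\in(0,\frac12]$, it chooses in round $i$ a distribution $\lambda^i$ on $\Sigma$ and then receives an arbitrary vector $x^i\in[0,1]^\Sigma$. After $T$ rounds, every $\sigma$ satisfies
$$\sum_{i=1}^T\langle\lambda^i,x^i\rangle\le\sum_{i=1}^Tx^i_\sigma+\beta T+\frac{\ln|\Sigma|}\beta.$$
Choose $\beta:=\varepsilon\rho/(6\alpha)$ and $T:=1+\lceil\beta^{-2}\ln|\Sigma|\rceil$. In round $i$, apply Lemma 4 with $\pi_\sigma$ proportional to $\lambda^i_\sigma/V_\sigma$, and set $x^i_\sigma:=\Gamma^i_\sigma/(3\alpha V_\sigma)$. The lemma gives $3\alpha\langle\lambda^i,x^i\rangle\ge\rho/(1+\varepsilon)$. Hence, for every $\sigma$,
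$$\frac1T\sum_{i=1}^T\Gamma^i_\sigma\ge\Big(\frac\rho{1+\varepsilon}-\varepsilon\rho\Big)V_\sigma\ge(1-2\varepsilon)\rho V_\sigma.$$
The algorithm picks one of the $T$ lotteries uniformly at random and returns a sample from it. The claim follows by considering a valid scenario with $V_\sigma\ge\mathrm{Opt}/(1+\varepsilon)$. □

Notice that all queries are made deterministically. Randomness enters only in the final draw, exactly where the classical algorithms compare their candidates.

## 4. An asymptotically optimal deterministic algorithm for SMKC.

A deterministic algorithm must commit to a single set. The following algorithm starts from the candidate with the largest *upper* estimate, and abandons it only for a set whose guaranteed value is at least $r$ times that estimate.

> **Algorithm 3:** Input: an integer $q\ge3$.
>
> 1. Run $\mathrm{Enum}(\emptyset,1,q)$ and choose $Y$ maximizing $T:=\ell(Y)+U(Y)$. Let $b:=1-w(Y)$, $G:=G(Y)$ and $S_1:=YG$.
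> 2. Form the following candidates:
>    - (a) $S_1$, with score $\ell(S_1)$;
>    - (b) every feasible $G_jY'$ with $|Y'|\le q^2$ and $G_j$ a prefix of $G$, with score $\ell(G_j|Y)+\ell(Y'|S_1)$;
>    - (c) $GE$ for $E:=\mathrm{Enum}(S_1,1-b,q)$, with score $\ell(G|Y)+\ell(E|S_1)$.
> 3. If some candidate has score at least $rT$, return it. Otherwise, return $S_1$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a $q$, independent of $\alpha$, such that the output $S$ of Algorithm 3 satisfies*
$$f(S)\ge(1-\varepsilon)\,\frac r\alpha\,f(O|S)\qquad\text{for all feasible }O.$$
*In particular, Algorithm 3 has approximation factor at least $(1-\varepsilon)\,r/(\alpha+r)$.*

*Proof.* The second claim follows from the first and $f(O)\le f(S)+f(O|S)$.

By submodularity, the value of each candidate is at least its score. By Lemma 2, $T\ge(1-1/q)\,a\,\mathrm{Opt}$. This settles the case that some score is at least $rT$.

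Now suppose all scores are below $rT$, so that $S=S_1$. Then $b>0$, since otherwise $\ell(S_1)=T$. Write
$$U:=U(Y),\qquad D:=\ell(G|Y),\qquad z:=b\min_jd_j,\qquad F:=a f(O|S_1).$$
We have $z\le U\le T$ and $F\le2T$. Let $x\lesssim y$ mean that $x-y$ is at most an absolute constant times $T/q$. By Lemma 2, $cT\lesssim\ell(S_1)$. It therefore suffices to prove $rF\lesssim\ell(S_1)$.

Call an item *light* if it weighs at most $b/q$. By (1), every light item satisfies $a f(i|S_1)\le w_iz/b$. Let $t$ be the total weight of the light items of $O$, and let $Y'$ be the set of its other items.

First, assume that $t<b$ and $|Y'|\le q^2$. The longest prefix $G_j$ of weight at most $t$ has weight at least $t-b/q$. Hence candidate (b) shows that
$$F\le tz/b+a f(Y'|S_1)\lesssim\ell(G_j|Y)+\ell(Y'|S_1)<rT.$$
Thus $rF\lesssim cT\lesssim\ell(S_1)$.

Otherwise, there is a set $O'\subseteq O$ with $w(O')\le1-b$ and $F-z\lesssim a f(O'|S_1)$. If $t\ge b$, we obtain it by deleting light items of total weight between $b$ and $b+b/q$. If $|Y'|>q^2$, then $Y'$ contains $q$ disjoint groups of $q$ items, each of weight more than $b$. Deleting a suitable group loses at most a $1/q$ fraction of $f(O|S_1)$.

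Applying Lemma 2 to candidate (c) now gives $D+c(F-z)\lesssim rT$. Since $c=r^2$ and $T=\ell(S_1)+U-D$, this means
$$rF\lesssim\ell(S_1)-\frac{(1+r)D-rU-cz}{r}.\tag{8}$$
By Lemma 1, the shortest prefix of $G$ of weight at least $0.6\,b$ has estimated gain at least $(1-e^{-0.6})U$. The rest of $G$ weighs at least $(0.4-2/q)b$ and has estimated gain at least $z/b$ per unit of weight. So
$$(1-e^{-0.6})U+0.4z\lesssim D.$$
As $(1+r)(1-e^{-0.6})>0.8>r$ and $0.4(1+r)>0.7>c$, we get $rU+cz\lesssim(1+r)D$. The claim follows from (8). □

## 5. Upper bounds on the approximation factor.

We finally show that Theorem 1 is tight for every $\alpha$, and that Theorem 2 is tight as $\alpha\to\infty$. The first bound is a standard hidden-set argument. The second adds a single item that fills the knapsack.

**Theorem 3.** *Let $\alpha\ge1$, and consider an algorithm that makes polynomially many queries.*

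1. *Its approximation factor is at most $1-e^{-1/\alpha}$, even if all weights are equal.*
2. *If it is deterministic, its approximation factor is also at most $r/\alpha$.*

*Proof.* For $\alpha=1$, both claims follow from the bound $1-1/e$ for value oracles (Nemhauser and Wolsey 1978; Vondrák 2013). Let $\alpha>1$ and fix $\beta\in(1,\alpha]$. Choose $\varepsilon>0$ so small that $\gamma:=1/(\beta(1-\varepsilon)^2)\le1$, and choose $M\ge1$ with $e^{-\gamma(M-1)}\le(\beta-1)\varepsilon$.

For large $k$, let $J$ consist of $k^2$ items of weight $1/k$. For $O\subseteq J$ with $|O|=k$, define
$$g_O(S):=1-\Big(1-\frac\gamma k\Big)^{|S\setminus O|}\Big(1-\frac{|S\cap O|}k\Big)+\frac{\varepsilon|S|}k.$$
For $i\notin R$, and with $A:=(1-\gamma/k)^{|R\setminus O|}$, we have
$$k\,g_O(i|R)=\begin{cases}\varepsilon+A,&i\in O,\\ \varepsilon+\gamma A\,(1-|R\cap O|/k),&i\notin O.\end{cases}$$
Thus $g_O$ is normalized, monotone increasing and submodular, with optimal value $g_O(O)=1+\varepsilon$. Let
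$$\varphi(m):=\frac1k\Big(\varepsilon+\gamma(1-\varepsilon)\Big(1-\frac\gamma k\Big)^m\,\mathbf 1[m\le Mk]\Big).$$
Since $\varphi$ is positive and nonincreasing, $g(S):=\sum_{m<|S|}\varphi(m)$ is also monotone increasing and submodular. On feasible sets, $g\le c+\varepsilon+o(1)$ as $k\to\infty$.

Say that $R$ *reveals* $O$ if $|R|\le Mk$ and $|R\cap O|>\varepsilon k$. If $R$ does not reveal $O$, then
$$\varphi(|R|)\le g_O(i|R)\le\beta\varphi(|R|)\qquad\text{for all }i\in J\setminus R.\tag{9}$$
For $|R|>Mk$, this follows from $A\le(\beta-1)\varepsilon$. For $|R|\le Mk$, it follows from $(1-\varepsilon)A\le(1-\gamma/k)^{|R|}\le A$.

A fixed set reveals a uniformly random $O$ with probability at most $2^k(M/k)^{\varepsilon k}$. Hence, with probability $1-o(1)$, none of polynomially many fixed sets reveals $O$.

For the first claim, take $\beta=\alpha$ and $f=g_O$. Let the oracle answer $\varphi(|R|)$ unless $R$ reveals $O$, and exactly otherwise. Fix the random bits of the algorithm and consider its run on the answers $\varphi(|R|)$. With probability $1-o(1)$ over $O$, no query and no output of this run reveals $O$. The actual run is then identical, and its output has value at most $1-e^{-\gamma}+2\varepsilon+o(1)$. Averaging over the random bits gives the same bound on the expected value for some $O$. Now let $\varepsilon\to0$.

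For the second claim, add an item $i_0$ of weight $1$. Answer $r$ for its marginal gain, and $\varphi(|R\cap J|)$ for that of any other item outside $R$. The algorithm returns either a subset of $J$ or $\{i_0\}$.

- If it returns a subset of $J$, let $f(S):=g(S\cap J)+\alpha r\,\mathbf 1[i_0\in S]$. All answers are admissible, and the ratio achieved is at most $(c+\varepsilon+o(1))/(\alpha r)$.
- If it returns $\{i_0\}$, choose $O$ such that $R\cap J$ does not reveal $O$ for any queried $R$. Let $f(S):=\frac\alpha\beta\,g_O(S\cap J)+r\,\mathbf 1[i_0\in S]$. All answers given are admissible by (9), and the ratio achieved is at most $\beta r/\alpha$.

Since $c/r=r$, the claim follows by letting $\varepsilon\to0$ and then $\beta\to1$. □

## 6. Conclusion.

With $\alpha$-approximate marginal gains and no exact values, the optimal randomized factor for SMKC is $1-e^{-1/\alpha}$, as it is for unit weights. For $\alpha\ge2.1$, randomization is necessary to approach it, and deterministic algorithms asymptotically lose exactly a factor $\sqrt{1-1/e}$.

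We have not determined the optimal deterministic factor for fixed $\alpha>1$. Our results place it between $\max\{c/\alpha,\ r/(\alpha+r)\}$ and $\min\{\rho,\ r/\alpha\}$. It is also open whether the factor of Theorem 1 can be achieved in time polynomial in $1/\varepsilon$.

## References

Arora, S., E. Hazan, and S. Kale (2012). "The multiplicative weights update method: a meta-algorithm and applications." In: *Theory of Computing* 8, pp. 121–164.

Baliga, K., A. Xie, and A. Byju (2026). "Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$." arXiv:2611.13575.

Calinescu, G., C. Chekuri, M. Pál, and J. Vondrák (2011). "Maximizing a monotone submodular function subject to a matroid constraint." In: *SIAM Journal on Computing* 40.6, pp. 1740–1766.

Cellinese, F., G. D'Angelo, G. Monaco, and Y. Velaj (2018). "Generalized budgeted submodular set function maximization." In: *MFCS 2018*. arXiv:1808.03085.

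Chen, R. S., B. Lucier, Y. Singer, and V. Syrgkanis (2017). "Robust optimization for non-convex objectives." In: *NIPS 2017*.

Goundan, P. R. and A. S. Schulz (2007). "Revisiting the greedy approach to submodular set function maximization." Working paper, MIT.

Gupta, A., A. Roth, G. Schoenebeck, and K. Talwar (2010). "Constrained non-monotone submodular maximization: offline and secretary algorithms." arXiv:1003.1517.

Horel, T. and Y. Singer (2016). "Maximization of approximately submodular functions." In: *NIPS 2016*.

Jiang, Z., S. Chen, H. Zhang, W. Yang, and S. Chen (2026). "Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization." arXiv:2612.21633.

Münch, S. and S. Raach. "Greedy algorithms with imprecise oracles for submodular knapsack problems." Preprint, Trier University.

Nemhauser, G. L. and L. A. Wolsey (1978). "Best algorithms for approximating the maximum of a submodular set function." In: *Mathematics of Operations Research* 3.3, pp. 177–188.

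Sviridenko, M. (2004). "A note on maximizing a submodular set function subject to a knapsack constraint." In: *Operations Research Letters* 32.1, pp. 41–43.

Vondrák, J. (2013). "Symmetry and approximability of submodular maximization problems." In: *SIAM Journal on Computing* 42.1, pp. 265–304.

Wolsey, L. A. (1982). "Maximising real-valued submodular functions: primal and dual heuristics for location problems." In: *Mathematics of Operations Research* 7.3, pp. 410–425.

Yaroslavtsev, G., S. Zhou, and D. Avdiukhin (2020). "'Bring your own greedy'+max: near-optimal 1/2-approximations for submodular knapsack." In: *AISTATS 2020*. arXiv:1910.05646.
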